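# RECLOCK: THE COST OF CHANGING PERIODICITY IN SEASONAL FORECASTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compact seasonal forecasters average observations at matching phases, which presupposes a clock that says which phases match. We ask what forecasting costs when this clock is unknown and changes. Consider $T$ noisy observations of $C$ variables that follow an arbitrary shape with $p$ phases, forecast at horizon $H$. The phase slips $S\le p$ times, at unknown moments, within a range of $M$ samples. We give a polynomial-time forecaster that knows none of $p,S,M$ and has total excess squared error

$$\widetilde O\Big(p+SH+\sqrt{Sp\,\min\{T/p,\;S,\;M\}/C}\Big).$$

The first two terms are the minimax rate. Exhaustive search avoids the third, but we prove that every low-degree polynomial forecaster pays it, in all three regimes. Every fixed linear forecaster pays $\Omega(\min\{T,Sp\})$, even for one-sample slips. Our forecaster also handles changing, non-integer periods at a cost of $\widetilde O(H+\sqrt{p/C})$ per change. No smoothness, genericity or minimum strength of the seasonal shape is assumed.

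## 1 INTRODUCTION

Very small models forecast well when they are told the period. SparseTSF shares one temporal map across the phases of a cycle (Lin et al., 2024). StateComp takes the seasonal shape from the input, as phase-wise averages of several widths, and learns only shared transfer coefficients and a low-rank correction (Anonymous, 2027). Its authors leave changing or weak periodicity as the next problem. Recent architectures address drifting periodicity empirically (Zhu et al., 2026).

The difficulty is circular. Averaging recovers a shape only if the cycles are aligned, and aligning a weak signal requires its shape. Relearning the shape after each change costs order $p$ in squared error. Searching over all clocks avoids this cost but takes exponential time.

We show that much of the cost can be avoided without ever identifying the clock. Our forecaster, ReClock, replays past seasonal states under every local clock and learns a convex combination of the replays online. Its cost is governed by the *square root* of the noise energy in a replay. When the phase stays within a limited range, a robust low-rank projection first removes most of that noise. Our contributions are as follows.

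- We give one polynomial-time forecaster for unknown shapes, periods and change times. It pays for the shape once and about $\sqrt p$ per change. When the phase range is limited, it pays much less (Theorem 1).
- We prove a matching lower bound for low-degree polynomial forecasters. It matches for every series length, phase range, horizon and number of variables, provided $S\le p$ (Theorem 2).
- We determine the minimax rate without computational limits, and show that fixed linear forecasters pay for the whole shape at every slip (Theorem 3).

## 2 PRELIMINARIES

### 2.1 PROBLEM SETUP

We observe $y_t=m_t+\xi_t\in\mathbb R^C$ for $0\le t<T$. The means $m_t\in[-1,1]^C$ are deterministic, and the noise coordinates are independent standard Gaussians. Time is cut into consecutive *blocks* of $H\le T$ steps. Before each block, the forecaster predicts the whole block from all earlier observations.

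On $\mathbb R^C$ we use the averaged inner product $\langle x,x'\rangle=C^{-1}\sum_c x_cx'_c$ and its norm $\|\cdot\|$. The ordinary Euclidean norm is $|\cdot|$. The *risk*

$$\mathcal R=\sum_{t<T}\mathbb E\|\widehat y_t-m_t\|^2$$

is the total squared forecast error in excess of an oracle that knows the means.

Put $\lambda=\log(2TC)$. The symbols $\lesssim$ and $\widetilde O$ hide absolute constants and fixed powers of $\lambda$. *With high probability* means with probability at least $1-(2TC)^{-20}$. We fix $\Lambda=c_0\sqrt\lambda$ for a large absolute constant $c_0$. Running time counts real arithmetic operations.

### 2.2 CLOCKS, SEGMENTS, AND SEASONAL STATES

Throughout, $2\le M\le p\le T$ and $1\le S\le T$. A *clock* with $p$ phases is a map

$$\psi(t)=\lfloor at+b\rfloor \bmod p,\qquad a\in[1/2,1],\quad b\in[0,p).$$

Its period $p/a$ can be any real number in $[p,2p]$. It visits the phases in order and holds each for one or two steps. Any $2p$ consecutive steps therefore contain every phase.

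The class $\mathcal P(p,S)$ contains the following mean sequences. Time is divided into at most $S$ intervals, called *segments*. On segment $i$,

$$m_t=f(\psi_i(t)),$$

where $\psi_i$ is a clock and the common *shape* $f:\mathbb Z_p\to[-1,1]^C$ is arbitrary. A *change* is the first step of any segment after the first. The subclass $\mathcal P(p,S,M)$ requires $\psi_i(t)=t+s_i \bmod p$, with *offsets* $s_i\in\{0,\dots,M-1\}$. Taking $M=p$ allows arbitrary phase resets.

The *seasonal state* of a time interval $W$ under a clock $\psi$ is

$$F_{W,\psi}(j)=\operatorname{mean}\{y_t:t\in W,\ \psi(t)=j\},$$

with an empty mean equal to zero. For the clock $t\bmod p$ and the latest $w$ cycles, this is the width-$w$ profile of StateComp.

## 3 METHODOLOGY

ReClock builds a bank of candidate trajectories, called *replays*, and combines them with weights shared across phases and variables. A replay is *released* once all observations used to compute it have arrived.

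### 3.1 REPLAYING SEASONAL STATES

The bank contains the zero sequence. For every $p$, interval $W$, and pair of clocks $\psi,\psi'$ with $p$ phases, it also contains

$$x_t=F_{W,\psi'}(\psi(t)).\tag{1}$$

This reads a state under one clock and plays it under another.

There are polynomially many such replays. For fixed $p$, a clock's values on $\{0,\dots,T-1\}$ are determined by the face containing $(a,b)$ in the arrangement of the $O(T^2)$ lines $at+b\in\mathbb Z$. The $O(T^4)$ faces can be listed in polynomial time.

### 3.2 LOW-RANK CLEANING

The remaining replays are indexed by $p$, $M$, a width $w$, a batch size $N$, and a phase set $A$. Put

$$R=M\lceil\lambda+2\rceil,\quad r=2R+M,\quad B=\lceil\log_2(TC)\rceil+1,\quad \gamma=\tfrac1{200}.$$

Let $\omega(d)\propto e^{-|d|/M}$ be a probability distribution on the integers $|d|\le R$. Either $A=J=\mathbb Z_p$ is the whole circle, or $A$ is an interval of $\{0,\dots,p-1\}$ and $J$ is obtained by deleting $R$ phases at each end. We require $|A|>2R$ and $BNwp\le T$.

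Split the first $BNw$ cycles of length $p$ into $BN$ consecutive groups of $w$ cycles. Let $F_k$ be the state of group $k$ under the clock $t\bmod p$, and arrange the groups into $B$ batches of size $N$. Define shifted views and scores by

$$z_{k,d}=\sqrt w\,\big(F_k(j+d)\big)_{j\in J}\in\mathbb R^{|J|C},\qquad q_k(\Pi)=\sum_{|d|\le R}\omega(d)\,z_{k,d}^\top\Pi z_{k,d}-\operatorname{tr}\Pi .$$

Start from the projector $P=0$, and write $P^\perp=\mathrm{Id}-P$. For each of the first $B-1$ batches, perform two steps.

1. Let $\Phi(\Pi)$ be the sum of the $N'=N-\lfloor\gamma N\rfloor$ smallest scores in the batch. Maximize $\Phi$, to additive accuracy one, over $0\preceq\Pi\preceq P^\perp$ with $\operatorname{tr}\Pi\le r$. This is a semidefinite program.
2. Add to $P$ the projector onto the eigenvectors of the solution with eigenvalue at least $1/2$.

Averaging over shifts multiplies the effective sample size by $M$. Discarding the largest scores protects against groups that contain a change.

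For each group $k$ of the last batch and all integers $|d|,|o|<M$, add the replay

$$x_t=w^{-1/2}\,(Pz_{k,d})(t+o \bmod p),\tag{2}$$

taken to be zero when $t+o \bmod p\notin J$.

### 3.3 SHARED TRANSFER

A *learner* is specified by a starting block, a *centre* replay $x^\circ$ released before that block, and a rate

$$\eta\in\{2^{-i}/(8H\Lambda^2):0\le i\le\lceil\log_2T\rceil\}.$$

It keeps a probability vector $u$, initially uniform, on the replays $x^e$ released before it starts. Let $\operatorname{clip}_a$ clip each coordinate to $[-a,a]$. Put $\Delta^e_t=\operatorname{clip}_\Lambda(x^e_t-x^\circ_t)$ and $\widetilde y_t=\operatorname{clip}_\Lambda(y_t)$. The learner predicts

$$\widehat y_t=\operatorname{clip}_1\Big(x^\circ_t+\sum_eu_e\Delta^e_t\Big),$$

and after block $b$ it updates

$$u_e\propto u_e\,(1-\eta\,G_b(e)),\qquad G_b(e)=\sum_{t\in b}\langle\widehat y_t-\widetilde y_t,\Delta^e_t\rangle.\tag{3}$$

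Before its starting block it predicts zero.

ReClock averages all learners by Fixed Share (Herbster & Warmuth, 1998). This is exponential weighting of all learner sequences, under a prior that starts uniformly and redraws the learner uniformly with probability $1/T$ after each block. The block loss is $\sum_t\|\widehat y_t-\widetilde y_t\|^2$ and the rate is $\eta_0=1/(2H(1+\Lambda)^2)$. Only one weight per learner needs to be stored, so the whole procedure runs in time polynomial in $T$ and $C$.

### 3.4 GUARANTEES AND LIMITS

**Theorem 1 (Efficient forecasting).** *ReClock is given only $T$, $H$ and $C$. Simultaneously for all $p,S,M$, it satisfies*

$$\text{(i) on }\mathcal P(p,S):\qquad \mathcal R\lesssim p+SH+\sqrt{S\min\{T,\,Sp\}/C},$$

$$\text{(ii) on }\mathcal P(p,S,M):\qquad \mathcal R\lesssim p+SH+\sqrt{S\min\{T,\,Sp,\,M(p+S)\}/C}.$$

A forecaster has *degree $D$* if every output coordinate is a polynomial of degree at most $D$ in the observations. Its coefficients may depend on time and on all problem parameters.

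**Theorem 2 (Low-degree barrier).** *Let $D\ge1$ and $S\le Mp$. Every degree-$D$ forecaster has, on some member of $\mathcal P(p,S,M)$,*

$$\mathcal R\ge\frac{1}{3(D+1)^{28}}\sqrt{S\min\{T,\,Sp,\,Mp\}/C}.$$

**Theorem 3 (Unrestricted and linear forecasters).**

*(i) On both $\mathcal P(p,S)$ and $\mathcal P(p,S,M)$, the minimax risk lies between $\frac13\min\{T,p+SH\}$ and $\widetilde O(\min\{T,p+SH\})$.*

*(ii) Every degree-one forecaster has risk at least $\frac1{12}\min\{T,S(p-1)\}$ on some member of $\mathcal P(p,S,2)$.*

If $S\le p$ or $T\le Mp$, these results match. No forecaster of polylogarithmic degree then improves on the worst-case risk of ReClock by more than a polylogarithmic factor. Appendices A–C prove Theorem 1, and Appendices D and E prove Theorems 2 and 3.

## 4 RELATED WORK

**Alignment.** Multi-reference alignment estimates a signal from noisy cyclic shifts with known boundaries (Perry et al., 2019; Dou et al., 2022). The closest study is Romanov et al. (2021). Their sample-optimal estimator takes exponential time, and they observe that aligning two noisy copies requires signal energy of order $\sqrt p$. Abbe et al. (2019) show that non-uniform shifts can make second moments sufficient, a phenomenon that Section 3.2 also exploits. Our setting is causal, has unknown boundaries and periods, and allows every bounded shape.

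**Recurring environments.** Online learning with long-term memory reuses models that return (Bousquet & Warmuth, 2002; Herbster et al., 2020; Assos et al., 2026; Gafni et al., 2026). If each offset is treated as a separate model, the shape must be learned up to $\min\{S,M\}$ times. Theorem 1 uses the fact that all these models are retimings of one shape.

**Techniques.** Combining noisy copies follows non-local means (Buades et al., 2005) and convex aggregation (Juditsky & Nemirovski, 2000). Update (3) is Prod (Cesa-Bianchi et al., 2007), and our treatment of clipping follows Kakade et al. (2011). Section 3.2 draws on lagged covariances (Broomhead & King, 1986), the Fantope relaxation (Vu et al., 2013), and trimmed variance (Xu et al., 2013).

Theorem 2 uses the cumulant bound of Schramm & Wein (2022). It conditions on latent variables as Even et al. (2025) do for clustering, where a square-root barrier is also known (Even et al., 2024). Kireeva et al. (2024) prove low-degree bounds for group synchronization.

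## 5 COMPARISON OF RATES

Table 1 compares the bounds. Its example takes $S=p$ slips over $p$ cycles with $M\approx\sqrt p$, the typical range of a random walk of $p$ unit slips.

Table 1: Worst-case risk for $H=C=1$ and $S\le p$, up to logarithmic factors.

| Forecaster | Risk | Example |
|---|---|---|
| Any fixed linear map | $\ge\min\{T,Sp\}$ | $p^2$ |
| ReClock without cleaning | $\le p+\sqrt{S\min\{T,Sp\}}$ | $p^{3/2}$ |
| ReClock | $\le p+\sqrt{S\min\{T,Sp,Mp\}}$ | $p^{5/4}$ |
| Any of polylogarithmic degree | $\ge p+\sqrt{S\min\{T,Sp,Mp\}}$ | $p^{5/4}$ |
| Exhaustive search | $p$ | $p$ |

**Linear maps.** Under one-sample slips, a fixed linear map pays order $p$ per slip, however many coefficients it has. ReClock pays $\widetilde O(p+SH)$ in total on that class, for every $S$.

**Sharing across variables.** Only the computational term decreases with $C$. ReClock is minimax optimal among *all* forecasters, up to logarithms, when $CH^2\ge p$. The same holds when $S\le p$ and $SM\le pC$.

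**Weak periodicity.** The bounds require no lower limit on signal strength. A seasonal component of mean square $\varepsilon$ is forecast with vanishing relative error once $\varepsilon T$ dominates the bound of Theorem 1.

## 6 CONCLUSION

Input-derived states and shared transfer remain effective under a changing clock, provided the transfer weights are learned online. With a low-rank cleaning step, they reach the low-degree limit for every phase range when $S\le p$.

Three limitations remain. First, Theorem 2 is unconditional for polynomials, but it is only evidence of hardness for general efficient algorithms (Holmgren & Wein, 2021). Second, when $S>p$ and $T>Mp$, our bounds can differ by a factor of order $\sqrt{S/p}$. Third, we assume a fixed shape and independent Gaussian noise, and the running time is a polynomial of high degree. We report no experiments.

## A FROM REPLAYS TO FORECASTS

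Let $\alpha,\beta\ge0$ be deterministic. A time interval $I$ has a *certificate* $(\alpha,\beta)$ if, with high probability, there are replays $x^1,\dots,x^k$ released before $I$, with average $\bar x$, such that

$$\sum_{t\in I}\|\bar x_t-m_t\|^2\le\alpha,\qquad \max_i\sum_{t\in I}\|x^i_t-x^1_t\|^2\le\beta,$$

and all coordinates of $x^i_t-x^1_t$ on $I$ lie in $[-\Lambda,\Lambda]$. The choice of replays may depend on the true means and on the observations before $I$. The *cost* of the certificate is

$$H+\alpha+\sqrt{\beta/C}.$$

The zero replay gives every interval the certificate $(|I|,0)$.

**Proposition 1.** *For any deterministic partition of time into certified intervals, the risk of ReClock is $\lesssim$ the sum of their costs.*

*Proof.* The coordinates of $\widetilde y_t$ are independent and have variance at most one. Their means lie in $[-1,1]$ and are within $(2TC)^{-10}$ of those of $y_t$. Replacing $m_t$ by $\mathbb E\widetilde y_t$ changes the risk by $O(1)$ and changes $\alpha$ to at most $2\alpha+1$. We make this replacement.

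*One interval.* Consider a learner with centre $x^1$ that starts at the first block contained in $I$. Condition on the observations before that block. Failure of the certificate contributes $O(1)$ to the risk, so suppose it holds. All sums below run over the blocks contained in $I$.

We have $\eta|G_b(e)|\le1/4$, and $-v-v^2\le\log(1-v)\le-v$ for $|v|\le1/2$. Let $Q$ be the number of replays. Comparing the total unnormalized weight with the weight of replay $i$ gives

$$\sum_b\Big(\sum_eu_{b,e}G_b(e)-G_b(i)\Big)\le\frac{\log Q}{\eta}+\eta\sum_bG_b(i)^2.\tag{4}$$

Average (4) over $i=1,\dots,k$. Let $v_t$ be the learner's forecast before its final clipping. The left side becomes $\sum_t\langle\widehat y_t-\widetilde y_t,v_t-\bar x_t\rangle$, and taking expectations replaces $\widetilde y_t$ by $m_t$. Since $m_t\in[-1,1]^C$, we have $\langle\widehat y_t-m_t,v_t-\widehat y_t\rangle\ge0$. Hence

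$$\langle\widehat y_t-m_t,v_t-\bar x_t\rangle\ge\tfrac12\|\widehat y_t-m_t\|^2-\tfrac12\|\bar x_t-m_t\|^2.$$

Let $\mathcal R_I$ be the learner's conditional risk on these blocks. Splitting each $G_b(i)$ into its conditional mean and its noise gives

$$\sum_b\mathbb EG_b(i)^2\le H\Lambda^2\mathcal R_I+\beta/C.$$

Since $\eta H\Lambda^2\le1/8$, we obtain

$$\tfrac38\mathcal R_I\le\frac\alpha2+\frac{\log Q}\eta+\frac{\eta\beta}C.$$

We may assume $\beta\le T\Lambda^2$. The grid then contains an $\eta$ within a factor two of $\min\{1/(8H\Lambda^2),\sqrt{C/\beta}\}$. For this rate, $\mathcal R_I\lesssim H+\alpha+\sqrt{\beta/C}$.

*All intervals.* Suppose there are $K$ intervals. Follow the selected learner on each block contained in an interval. At most $K-1$ blocks remain, and each has risk at most $4H$. This gives a learner sequence with at most $K$ switches, and each learner is selected from past observations. With $Q'$ learners, the sequence has prior mass at least $\frac14(Q'T)^{-K-1}$.

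The block loss is a squared Euclidean distance bounded by $1/(2\eta_0)$, so it is $\eta_0$-exp-concave. By Jensen's inequality, the loss of ReClock exceeds that of any learner sequence by at most $\eta_0^{-1}\log(1/\text{prior mass})$, on every sample path. For our sequence this is $\lesssim KH$. Taking expectations turns the difference of losses into the difference of risks. □

## B ARBITRARY CLOCK CHANGES

**Proposition 2.** *Let the means belong to $\mathcal P(p,S)$. Take $K$ disjoint intervals of total length $L$, each inside a segment and of length at most $2p$. They can be subdivided into certified intervals of total cost $\lesssim p+KH+\sqrt{KL/C}$.*

*Proof.* Cut each interval where the phase wraps around, which gives at most three parts. The phases visited by a part form an integer interval, and this is a disjoint union of $O(\lambda)$ dyadic intervals. Cut time accordingly. We obtain $O(K\lambda)$ pieces. Each piece $I$ has a dyadic *type* $V\subseteq\{0,\dots,p-1\}$ and visits every phase of $V$ once or twice.

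For the first piece of a type, use the zero replay, so that $\alpha\le2|V|$. For a piece with $k\ge1$ earlier pieces of its type, use the $k$ replays (1) that read those pieces under their true clocks and play them under the current clock. On $I$, each coordinate of each replay is the true mean plus a centered Gaussian of variance at most one. The replays are independent. Gaussian tail bounds give a certificate with $\alpha\lesssim|V|/k$ and $\beta\lesssim|I|$.

The lengths of all dyadic types sum to $O(p\lambda)$, and $\sum_k1/k=O(\lambda)$. Thus the $\alpha$'s sum to $\widetilde O(p)$. By Cauchy–Schwarz, the terms $\sqrt{\beta/C}$ sum to $\widetilde O(\sqrt{KL/C})$. □

*Proof of Theorem 1(i).* Apply Proposition 2 to the first $2p$ steps of every segment, or to the whole segment if it is shorter. Here $K\le S$ and $L\le\min\{T,2Sp\}$.

For a segment starting at $t_0$, cut the remainder into *stages*. The stage of width $w=1,2,4,\dots$ is the intersection of the segment with $[t_0+2pw,\,t_0+4pw)$.

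Suppose this is the $k$th segment with a nonempty stage of width $w$. Read the first $2pw$ steps of each of these $k$ segments under its true clock, and play them under the current clock. All $k$ replays are released before the stage. They are independent and unbiased, with coordinate variance at most $1/w$. The stage has at most $2pw$ steps, so it has a certificate with $\alpha\lesssim p/k$ and $\beta\lesssim p$.

There are $O(\lambda)$ widths, and at most $\min\{S,T/p\}$ segments have a stage. The total cost of the stages is therefore

$$\lesssim p+SH+\min\{S,T/p\}\sqrt{p/C}\le p+SH+\sqrt{S\min\{T,Sp\}/C}.$$

Proposition 1 completes the proof. □

## C LIMITED PHASE RANGE

### C.1 THE CLEANING PROJECTOR

Let the means belong to $\mathcal P(p,S,M)$, and run Section 3.2 with the true $p$ and $M$. Call group $k$ *clean* if the offset takes one value $s_k$ at all its times $t$ with $t\bmod p\in A$. Define

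$$g_s=\sqrt w\,(f(j+s))_{j\in J},\qquad U=|A|C,\qquad \kappa=\sqrt M+\sqrt{MU/N}+U/N.$$

**Proposition 3.** *Suppose at most $\gamma N$ of the $BN$ groups are not clean. Then $\operatorname{rank}P\lesssim M$. With high probability, some $s^*\in\{0,\dots,M-1\}$ satisfies $|P^\perp g_{s^*}|^2\lesssim\kappa$.*

*Proof.* Each round adds at most $2r$ dimensions, which gives the rank bound.

Write $z_{k,d}=\mu_{k,d}+\xi_{k,d}$. Each $\xi_{k,d}$ is a standard Gaussian vector, and different groups are independent. For a clean group, $\mu_{k,d}=g_{s_k+d}$. For $0\preceq\Pi\preceq\mathrm{Id}$, put

$$a_k(\Pi)=\sum_d\omega(d)\,\mu_{k,d}^\top\Pi\mu_{k,d},\qquad a^{(s)}(\Pi)=\sum_d\omega(d)\,g_{s+d}^\top\Pi g_{s+d}.$$

The normalizing constant of $\omega$ lies in $[2M/e,3M]$. For $0\le s,s'<M$ and $|d|\le R-M$, we have $\omega(d)\le e\,\omega(d+s-s')$. The other shifts have total weight at most $e^{2-R/M}\le1/(2TC)$, and $|g_s|^2\le TC$. Therefore

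$$a^{(s)}(\Pi)\le e\,a^{(s')}(\Pi)+1.\tag{5}$$

Consider one round and condition on earlier batches, so that $P$ is fixed. Fix a set $\mathcal K$ of $N'$ clean groups in the current batch. Let $\bar a$ be the average of $a_k$ over $\mathcal K$, and put $E=\bar a(P^\perp)$. We bound the objective from below and then from above.

*Step 1: a feasible point has a large objective.* Let $\Pi^*$ project onto the span of the vectors $P^\perp g_s$ with $-R\le s<R+M$. It is feasible, and $a_k(\Pi^*)=a_k(P^\perp)$ for every clean $k$.

For any group, clean or not, the term of $q_k(\Pi^*)$ that is linear in the noise is Gaussian with standard deviation at most $2\sqrt{a_k(\Pi^*)}$. The quadratic term, after subtracting the trace, is an average of centered chi-squares with at most $r$ degrees of freedom. So with high probability, for every $k$,

$$q_k(\Pi^*)\ge(1-\gamma)\,a_k(\Pi^*)-\widetilde O(\sqrt M).$$

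Any set of $N'$ groups omits at most $\gamma N\le\gamma N'/(1-\gamma)$ members of $\mathcal K$. By (5), each member has $a_k(P^\perp)\le eE+1$. All $a_k$ are nonnegative, so

$$\Phi(\Pi^*)/N'\ge(1-4\gamma)E-\widetilde O(\sqrt M).\tag{6}$$

*Step 2: noise cannot produce a large objective.* Define

$$\Sigma=\frac1{N'}\sum_{k\in\mathcal K}\sum_d\omega(d)\mu_{k,d}\mu_{k,d}^\top,\qquad X=\frac1{N'}\sum_{k\in\mathcal K}\sum_d\omega(d)\mu_{k,d}\xi_{k,d}^\top,\qquad Z_k=\sum_d\omega(d)\xi_{k,d}\xi_{k,d}^\top.$$

Let $\bar Z$ be the average of $Z_k$ over $\mathcal K$. Since $\Phi$ sums the smallest scores, every feasible $\Pi$ satisfies

$$\Phi(\Pi)/N'\le\bar a(\Pi)+2\operatorname{tr}(\Pi X)+r\|\bar Z-\mathrm{Id}\|_{\rm op}.\tag{7}$$

For the middle term, write $X=\Sigma^{1/2}Y$ with $Y=(\Sigma^\dagger)^{1/2}X$. Fix a coordinate of $\xi_{k,d}$. As $(k,d)$ varies, it runs through independent noise variables, because $2R<p$. The corresponding column of $Y$ therefore has expected squared norm

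$$\sum_{k,d}\frac{\omega(d)^2}{N'^2}\,\mu_{k,d}^\top\Sigma^\dagger\mu_{k,d}\le\frac{\max_d\omega(d)}{N'}\operatorname{rank}\Sigma\lesssim\frac1N.$$

Here we used $\operatorname{rank}\Sigma\le r$. The matrix $Y$ is centered Gaussian with at most $U$ columns, so $\|Y\|_F^2\lesssim U/N$ with high probability. Also $\|\Pi\Sigma^{1/2}\|_F^2\le\bar a(\Pi)\le E$. Hence, for all feasible $\Pi$,

$$2\operatorname{tr}(\Pi X)\le\gamma E+\widetilde O(U/N).$$

For the last term of (7), consider the matrix with columns $\xi_{k,d}$. It consists of $C$ stacked matrices, one per variable. Up to column order, each is a submatrix of the circulant generated by the noise on $A$, padded with zeros. The norm of a circulant is the largest modulus of its discrete Fourier transform, which here is $\widetilde O(\sqrt{|A|})$ with high probability. Thus $\|Z_k\|_{\rm op}\le L$ for some $L=\widetilde O(U/M)$.

We now use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $n\times n$ matrices $Y_k$ of norm at most $L$, with $v=\|\sum_k\mathbb EY_k^2\|_{\rm op}$, it states that

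$$\Pr\Big(\Big\|\sum_kY_k\Big\|_{\rm op}\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2Lt/3}\Big).$$

Apply it to the centered versions of $Z_k\mathbf 1\{\|Z_k\|_{\rm op}\le L\}$. Since $\mathbb EZ_k=\mathrm{Id}$, we have $v\le N'L$. By Cauchy–Schwarz, the truncation changes the mean by $O((TC)^{-2})$. Consequently, with high probability,

$$r\|\bar Z-\mathrm{Id}\|_{\rm op}\lesssim M\big(\sqrt{L/N}+L/N\big)+1\lesssim\kappa.$$

*Step 3: contraction.* Let $\widehat\Pi$ be the computed solution. Combining (6) and (7) gives

$$\bar a(P^\perp-\widehat\Pi)\le5\gamma E+\widetilde O(\kappa).$$

The updated projector $P_+$ satisfies $P_+^\perp\preceq2(P^\perp-\widehat\Pi)$. Using (5) twice,

$$a^{(0)}(P_+^\perp)\le10e^2\gamma\,a^{(0)}(P^\perp)+\widetilde O(\kappa)\le\tfrac12a^{(0)}(P^\perp)+\widetilde O(\kappa).$$

Initially $a^{(0)}(P^\perp)\le TC$. After $B-1$ rounds it is $\widetilde O(\kappa)$. Finally, $\omega(d)\ge1/(3eM)$ for $0\le d<M$, so one of these $M$ shifts has the required residual. □

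### C.2 CERTIFICATES FROM CLEANED STATES

Assume the hypothesis of Proposition 3. Let $I$ lie after the $BN$ groups and inside a segment with offset $s$. Suppose $t+o\bmod p\in J$ for all $t\in I$ and $|o|<M$.

For each clean group $k$ of the last batch, take the replay (2) with $d=s^*-s_k$ and $o=s-s^*$. On $I$,

$$x^k_t-m_t=w^{-1/2}\big(P\xi_{k,d}-P^\perp g_{s^*}\big)(t+o).$$

The last batch is independent of $P$ and $s^*$. Given these, the vectors $P\xi_{k,d}$ are independent $N(0,P)$, and there are at least $N/2$ of them. With high probability, their pairwise squared distances are $\widetilde O(M)$, and their coordinates differ by at most $\Lambda$. Their average has squared norm $\widetilde O(M/N)$, and $M/N\le\kappa$.

Each phase occurs at most $\lceil|I|/p\rceil$ times in $I$. So $I$ has a certificate with

$$\alpha\lesssim\Big\lceil\frac{|I|}p\Big\rceil\frac{\kappa}{wC},\qquad\beta\lesssim\Big\lceil\frac{|I|}p\Big\rceil\frac{M}{wC}.\tag{8}$$

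### C.3 PROOF OF THEOREM 1(ii)

By part (i), it suffices to prove

$$\mathcal R\lesssim p+SH+\sqrt{SpM/C}+S\sqrt{M/C}.\tag{9}$$

If $p\le2R$, then $p\lesssim M$ and part (i) already gives (9). So assume $p>2R$.

Number the cycles of length $p$ from zero. For $n=1,2,4,\dots$, let *epoch* $n$ consist of cycles $n,\dots,2n-1$, truncated at time $T$. Use the zero replay on cycle zero and on all epochs with $n<B$, at cost $\widetilde O(p+H)$. There are $O(\lambda)$ other epochs. We certify each within the bound (9), using projectors built from the first $n$ cycles.

*Case 1: $n\ge200BS$.* Take $A=\mathbb Z_p$, $N=200S$ and $w=\lfloor n/(BN)\rfloor$. At most $S=\gamma N$ groups contain a change, so (8) applies. Cut the epoch at the changes. This gives at most $S$ intervals, with

$$\sum_I\lceil|I|/p\rceil\le n+S\lesssim wS.$$

By (8) and Cauchy–Schwarz, their total cost is

$$\lesssim SH+\frac{S\kappa}C+\frac{S\sqrt M}C\lesssim SH+\frac{S\sqrt M}C+\sqrt{\frac{SpM}C}+p.$$

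*Case 2: $B\le n<200BS$.* Take $w=1$ and $N=\lfloor n/B\rfloor$, so that $n\lesssim N\le200S$. Assign each change $t$ in the whole series the position $t\bmod p$. Partition $\{0,\dots,p-1\}$ from left to right into maximal intervals $A$, called *arcs*, such that at most $\gamma N$ changes have positions in $A\setminus\{\min A\}$.

By maximality, every arc except the last accounts for more than $\gamma N$ changes with positions in $(\min A,\max A+1]$. These sets are disjoint. The number $q$ of arcs is therefore at most $1+S/(\gamma N)$, and so $nq\lesssim S$. At most $\gamma N$ groups are not clean for each arc.

Call a position *outer* if it is among the first or last $R+M$ positions of its arc, and *inner* otherwise. Cut the epoch at changes, at arc ends, and between inner and outer positions.

There are $\widetilde O(S)$ outer intervals, of total length at most $2(R+M)nq\lesssim SM$. By Proposition 2 they cost

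$$\lesssim p+SH+S\sqrt{M/C}.$$

An arc has at most $n+\gamma N\le2n$ inner intervals, and (8) applies to each with $\lceil|I|/p\rceil=1$. Their total cost is

$$\lesssim\sum_A\Big(nH+\frac{n\sqrt M}C+\sqrt{\frac{nM|A|}C}+|A|\Big)\lesssim SH+\frac{S\sqrt M}C+\sqrt{\frac{SpM}C}+p.$$

The last step uses $\sum_A|A|=p$, $nq\lesssim S$, and Cauchy–Schwarz. Proposition 1 now gives (9). □

## D THE LOW-DEGREE BARRIER

We use the following result of Schramm & Wein (2022, Fact 1.1, Theorem 2.2 and Section 2.5). Let $Y=X+Z$, where $Z$ is standard Gaussian and independent of $X$, and let $x$ be a scalar function of $X$. Every polynomial $h$ of degree at most $D$ satisfies

$$\mathbb E(h(Y)-x)^2\ge\mathbb Ex^2-\sum_{|\nu|\le D}\frac{\operatorname{cum}_\nu^2}{\nu!}.\tag{10}$$

Here $\nu$ is a multi-index, and $\operatorname{cum}_\nu$ is the joint cumulant of $x$ and $\nu_i$ copies of each $X_i$.

*Proof of Theorem 2.* Put

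$$T_0=\min\{T,Sp,Mp\},\qquad\ell=\lfloor T_0/S\rfloor\in[1,p],\qquad\varepsilon=(D+1)^{-28}(\ell C)^{-1/2}.$$

Draw the coordinates of $f$ independently and uniformly from $\{\pm\sqrt\varepsilon\}$. Divide the first $S\ell$ steps into $S$ segments of length $\ell$, with independent uniform offsets in $\{0,\dots,M-1\}$. The last segment continues to time $T$, but we count errors only on the first $S\ell$ steps.

An *entry* is a pair $(t,c)$ with $t<S\ell$. Let $X$ collect the means at all entries, and let $x$ be the mean at one fixed entry. We allow the estimator to see every entry. Since $\mathbb Ex^2=\varepsilon$, it suffices to bound the sum in (10) by $\varepsilon/2$.

*Expanding a cumulant.* Take an ordered tuple of $n\le D+1$ entries whose first is the target. Condition on the offsets. A set of $j$ of these means then has zero joint cumulant unless they all have the same variable and the same phase. In that case the cumulant is $\varepsilon^{j/2}c_j$, where $c_j$ is the $j$th cumulant of a random sign. It vanishes for odd $j$. Cauchy's estimate for $\log\cosh z$ on $|z|=1$ gives $|c_j|\le j!$.

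The law of total cumulance (Brillinger, 1969) now gives

$$\operatorname{cum}=\varepsilon^{n/2}\sum_\pi\Big(\prod_{V\in\pi}c_{|V|}\Big)\operatorname{cum}(\chi_V:V\in\pi).$$

Here $\pi$ runs over partitions of $\{1,\dots,n\}$ into parts of even size, and $\chi_V$ indicates that the entries of $V$ share their variable and phase. In particular, only even $n$ contribute.

Call the first entry of each part its *leader*. Form a multigraph on the segments met by the tuple, with one edge for each non-leader, joining its segment to its leader's segment. If this graph is disconnected, the indicators split into two independent families and their joint cumulant vanishes. Otherwise, we expand it over partitions $\sigma$ of the set $\pi$:

$$\operatorname{cum}(\chi_V:V\in\pi)=\sum_\sigma(-1)^{|\sigma|-1}(|\sigma|-1)!\prod_{\mathcal F\in\sigma}\theta_{\mathcal F},\qquad\theta_{\mathcal F}=\mathbb E\prod_{V\in\mathcal F}\chi_V.$$

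There are at most $n^{2n}$ pairs $(\pi,\sigma)$, and each has a coefficient of size at most $n^{2n}$. By Cauchy–Schwarz,

$$\operatorname{cum}^2\le\varepsilon^nn^{6n}\sum_{\pi,\sigma}\mathbf 1\{\text{connected}\}\prod_{\mathcal F\in\sigma}\theta_{\mathcal F}^2.\tag{11}$$

*Counting tuples.* Fix $\pi$, $\sigma$, and the pattern recording which entries share a segment. There are at most $n^{3n}$ such choices. Suppose the graph is connected and has $v$ vertices.

For each $\mathcal F\in\sigma$, choose a spanning forest of the edges belonging to $\mathcal F$. Let $\rho\le n$ be the total number of forest edges. The forests together connect the graph, so $\rho\ge v-1$. Each forest edge prescribes the difference of two offsets modulo $p$. Hence

$$\prod_{\mathcal F}\theta_{\mathcal F}\le M^{-\rho}.$$

If this product is nonzero, entries in the same part share a variable, and their times differ by less than $M$ modulo $p$. We count the tuples with a nonzero product in four steps.

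1. *Segments.* The target's segment is fixed. Choose the others along a spanning tree. Since $S\ell\le Mp$, the times within $M$ of a given segment modulo $p$ are covered by $2M$ intervals of length at most $\ell+2M$. Each new segment therefore has at most $W=2M(3+2M/\ell)$ choices.
2. *Leaders.* Each leader other than the target has at most $\ell C$ choices. There are at most $n/2-1$ such leaders.
3. *Forest entries.* Each has at most $u=\min\{\ell,2M\}$ choices.
4. *Other entries.* Within a family $\mathcal F$, the preceding choices fix all offset differences in each component. Each remaining entry then has a prescribed time modulo $p$. Since $\ell\le p$, it has at most one choice.

We have $W\ge1$ and $Wu\le16M^2$. The sum of $\prod_{\mathcal F}\theta_{\mathcal F}^2$ over these tuples is thus at most

$$W^{v-1}(\ell C)^{n/2-1}u^\rho M^{-2\rho}\le16^\rho(\ell C)^{n/2-1}\le n^{4n}(\ell C)^{n/2-1}.$$

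*Summation.* By (11), the sum in (10) is at most

$$\sum_{\substack{2\le n\le D+1\\ n\text{ even}}}n^{13n}\varepsilon^n(\ell C)^{n/2-1}\le\varepsilon\sum_{n=2,4,\dots}(D+1)^{28-15n}\le\frac\varepsilon2.$$

Every entry therefore has mean squared error at least $\varepsilon/2$. The risk averaged over the prior is at least $S\ell\varepsilon/2$, and some member of the class attains at least this average. Substituting $\ell\ge T_0/(2S)$ proves the theorem. □

## E UNRESTRICTED AND LINEAR FORECASTERS

*Proof of Theorem 3(i).* For the upper bound, there are $T^{O(S)}$ phase sequences with at most $S$ segments. Attach to each the forecaster that predicts the clipped mean of all available observations with the same phase. As in Proposition 1, exponential weighting matches the best of them up to $\widetilde O(SH)$.

Consider the true phase sequence. Blocks containing a change contribute at most $4SH$. In any other block, a phase is visited at most $h=2\lceil H/p\rceil$ times. If the $k$th visit to a phase lies in such a block, at least $k-h$ earlier visits are available. Its risk is at most $4$ for $k\le2h$ and at most $2/k$ otherwise. Summing over phases gives $\widetilde O(ph)=\widetilde O(p+H)$. The zero forecaster supplies the alternative bound $T$.

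For the lower bound, first take a shape of independent random signs and no change. The first $p$ steps force risk at least $p$.

Next take $f(j)=(-1)^j$ for $0\le j<p$, in every variable. Draw a fresh uniform offset in $\{0,1\}$ at the start of each of the first $\min\{S,\lceil T/H\rceil\}$ blocks. In these blocks, the mean is an unpredictable sign whenever $f(t)\ne f(t+1)$. This holds for at least two thirds of the steps, so the risk is at least $\frac23\min\{T,SH\}$.

Both constructions lie in $\mathcal P(p,S,2)$, and the larger of the two bounds gives the claim. □

*Proof of Theorem 3(ii).* Let $f(j)$ have independent random signs as coordinates for odd $j\in\{0,\dots,p-1\}$, and let it vanish for even $j$. Divide the first $\min\{T,S(p-1)\}$ steps into at most $S$ segments of length at most $p-1$. Give them independent uniform offsets in $\{0,1\}$.

At least one third of these times $t$ have $t\bmod p$ even and at most $p-2$. Fix such a time and one variable, and let $s$ be the current offset. Then $m_t=s\,f(t+1)$. Put $\zeta=(s-\frac12)f(t+1)$, so that $\mathbb E\zeta^2=\mathbb E\zeta m_t=1/4$.

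The variable $\zeta$ is orthogonal to constants and to every earlier observation. Indeed, observations from earlier segments do not involve $s$, and earlier observations from the current segment do not involve $f(t+1)$. Every affine forecast therefore satisfies $\mathbb E\,\zeta(m_t-\widehat y_t)=1/4$. By Cauchy–Schwarz, $\mathbb E(\widehat y_t-m_t)^2\ge1/4$. Summing over these times proves the bound. □
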